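\documentclass[a4paper,11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{\textbf{A linear and dimension-free sampling bound\\ for anisotropic compressed sensing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ciuciu and Kazeykina proved that basis pursuit recovers a vector of $\C^n$ with support $S$ and random signs from $O(\Theta_S^2\ln^2(n/\varepsilon))$ anisotropic blocks of measurements, where $\Theta_S$ is a local coherence. We show that under the same hypotheses $O(\Theta_S\,\cL\sqrt{\min(|S|,\cL)})$ blocks suffice, with $\cL=\ln(8|S|\Theta_S/\varepsilon)$. This bound is linear in $\Theta_S$ and involves neither the dimension $n$ nor a condition number. We prove that it is optimal jointly in $\Theta_S$, $|S|$ and $\varepsilon$, and we also find the optimal bound for arbitrary signs. Both upper bounds follow from a localised theorem which, for non-Cartesian Fourier matrices, improves the earlier bound by a factor of order $n$.
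\end{abstract}

\section{Introduction}

In compressed sensing (CS) one observes $y=Ax$, where $x\in\C^n$ has $s\ll n$ non-zero entries and the matrix $A$ has few rows. The standard way to retrieve $x$ is basis pursuit:
\begin{equation}\label{BP}
\min_{z\in\C^n,\ Az=y}\|z\|_1 .
\end{equation}
When the rows of $A$ are independent copies of a vector $a^*$ which is \emph{isotropic}, $\E[aa^*]=I_n$, and satisfies $\|a\|_\infty^2\le\mu$, a number of rows of order $\mu s\ln n$ is enough to recover a fixed $x$ with high probability \cite{CP,FR}.

Magnetic resonance imaging (MRI) calls for a richer model. The frequencies are drawn with a variable density, they come in blocks (trajectories), and the support $S$ of the signal is structured. For isotropic blocks $B$, guarantees reflecting these features were obtained in \cite{BBW,CA,ABB}. In particular, by Theorem 3.3 of \cite{ABB}, a vector supported on $S$ with random signs is recovered with probability $1-\varepsilon$ from
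\begin{equation}\label{ABBbound}
m\gtrsim \max\|B^*BP_S^*\|_{\infty\to\infty}\,\ln^2(6n/\varepsilon)
\end{equation}
blocks, where $P_S$ is the restriction to $S$.

Isotropy is lost as soon as the frequencies leave the Cartesian grid. For isolated anisotropic measurements, Kueng and Gross \cite{KG} obtained a bound of order $\kappa\mu s\ln n$, in which $\kappa$ is a condition number of the ensemble and $\mu$ controls both the measurement vectors and their duals. The related results \cite{RZ,AS} depend on restricted eigenvalues or on frame bounds. The work closest to ours is that of Ciuciu and Kazeykina \cite{CK}, who treated anisotropic blocks and a prescribed support. They introduced a symmetrised coherence $\Theta_S$, recalled in \eqref{Theta} below, and proved that for random signs it suffices to take
\begin{equation}\label{CKbound}
m\gtrsim\Theta_S(\Theta_S+2)\ln^2(8n/\varepsilon).
\end{equation}
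They ascribed the square of $\Theta_S$ to the loss of the symmetries available in the isotropic case. We know of no later improvement of \eqref{CKbound}.

In this note we remove the square, eliminate the dimension $n$, and determine the exact order of the best bound in terms of $\Theta_S$, $s$ and $\varepsilon$, with and without random signs. Sharper concentration inequalities would not achieve this, because the empirical means used in \cite{CK} can really fluctuate on the scale $\Theta_S/\sqrt m$ (Remark \ref{rem:mean}). We replace them by averages corrected along a stochastic gradient iteration, whose error is of order $\Theta_S/m$ up to a logarithm.

The argument borrows several ideas. It is known in Monte Carlo integration that a control variate learned from the sample can beat the square-root rate \cite{OGC}. Our Lemma \ref{lem:energy} is a form of the loss bound for the Widrow--Hoff algorithm \cite{CLW}, and the same linear feedback drives the self-balancing walk of \cite{ALS}. Correcting an error on successive independent batches is the principle of the golfing scheme \cite{G,CP,KG}. The martingale inequality in the Appendix is a variant of those in \cite{P,MR}, and the use of an effective dimension parallels \cite{Mi}.

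Section \ref{sec:not} fixes the notation. The upper and lower bounds are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:samp} derives sampling densities and discusses non-Cartesian Fourier matrices. Two probabilistic inequalities are collected in the Appendix.

\section{Notation}\label{sec:not}

We write $[n]=\{1,\dots,n\}$ and denote by $(e_i)$ the canonical basis. For $T\subset[n]$, $P_T$ is the matrix of the restriction $x\mapsto x_T$. The set $S\subset[n]$ is fixed and $s=|S|\ge1$. The function $\sgn$ acts entrywise by $z\mapsto z/|z|$, with $\sgn 0=0$. A Rademacher (Steinhaus) sequence has independent entries uniformly distributed on $\{-1,1\}$ (on the unit circle). The letter $c$ stands for numerical constants.

We use the sampling model of \cite{CK}. The matrix $A_0$ is obtained by stacking blocks $\cB_k\in\C^{d_k\times n}$, $k=1,\dots,M$, and we assume that
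\[
X=(A_0^*A_0)^{-1}
\]
exists. The random block $B$ equals $\cB_k/\sqrt{\pi_k}$ with probability $\pi_k$. Given independent copies $B_1,\dots,B_m$ of $B$, the sensing matrix is
\begin{equation}\label{Adef}
A=\frac1{\sqrt m}(B_j)_{j=1}^m .
\end{equation}
In \cite{CK} the matrix $A_0$ is square and $m\le M$. Our upper bounds do not need these restrictions, and our lower bound respects them. We allow $\pi_k=0$ when $\cB_kXP_S^*=0$, and only then.

All our parameters are defined through the random matrix
\begin{equation}\label{Gdef}
G=B^*BXP_S^*\in\C^{n\times s},\qquad\text{which satisfies}\qquad \E G=P_S^*,\quad \ker B\subset\ker G^* .
\end{equation}
We denote by $G_j$ the matrix associated with $B_j$. A maximum without a subscript is taken over the values of $B$. The smallest admissible value of the coherence of \cite{CK} is
\begin{equation}\label{Theta}
\Theta_S=\max\sqrt{\|G\|_{\infty\to\infty}\|G^*\|_{\infty\to\infty}} .
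\end{equation}
Put $v_i=\E\|G^*e_i\|_2^2$. For $S\subset T\subset[n]$ define
\begin{equation}\label{params}
\Xi_T=\max\Big\{\max\|P_TG\|_{2\to2},\ \max_{i\in[n]}\max\|G^*e_i\|_2\Big\},\qquad
V_T=\max_{i\notin T}v_i,\qquad
N_S=\sum_{i=1}^n\min(1,v_i),
\end{equation}
with $V_{[n]}=0$. Thus the rows of $G$ in $T$ are controlled jointly and the other rows one at a time. The number $N_S$ is an effective dimension.

Since $\E P_SG=I_s$, we have $\Xi_T\ge1$, and $v_i\ge1$ for $i\in S$. Moreover $\|G\|_{2\to2}^2\le\|G\|_{\infty\to\infty}\|G^*\|_{\infty\to\infty}$ and $\sum_iv_i=\E\tr(G^*G)\le s\,\Xi_{[n]}^2$. Hence
\begin{equation}\label{compare}
1\le\Xi_T\le\Xi_{[n]}=\max\|G\|_{2\to2}\le\Theta_S,\qquad s\le N_S\le\min\big(n,\,s\,\Xi_{[n]}^2\big).
\end{equation}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $S\subset T\subset[n]$, $0<\varepsilon<1$ and $L=\lceil\ln(8N_S/\varepsilon)\rceil$. Let $A$ be given by \eqref{Adef} with
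\begin{equation}\label{mbound}
m\ge c\,\big(\Xi_T\sqrt q+V_T\,q\big)\,L ,
\end{equation}
where $q$ is specified below.
\begin{itemize}
\item[(a)] Let $q=\min(s,L)$. Let $x\in\C^n$ be such that $\sgn(x_S)$ is a Rademacher or a Steinhaus sequence independent of $A$. Then, with probability at least $1-\varepsilon$, every minimiser $\hat x$ of \eqref{BP} with $y=Ax$ satisfies
\begin{equation}\label{stable}
\|\hat x-x\|_2\le13\,\|x_{S^c}\|_1 .
\end{equation}
\item[(b)] Let $q=s$. Then, with probability at least $1-\varepsilon$, \eqref{stable} holds for all $x\in\C^n$ simultaneously.
\end{itemize}
In particular, in both cases a vector $x$ supported on $S$ is the unique minimiser.
\end{theorem}

The set $T$ enters only the analysis and may be optimised freely. Taking $T=[n]$ and using \eqref{compare}, we obtain the announced improvement of \eqref{CKbound}.

\begin{cor}\label{cor}
Let $\cL=\ln\big(8\min(n,s\Theta_S)/\varepsilon\big)$. Conclusions (a) and (b) of Theorem \ref{thm:main} hold, respectively, when
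\begin{equation}\label{linear}
m\ge c\,\Theta_S\,\cL\sqrt{\min(s,\cL)}\qquad\text{and}\qquad m\ge c\,\Theta_S\,\cL\sqrt s .
\end{equation}
The same is true with $\Theta_S$ replaced everywhere by the smaller quantity $\Xi_{[n]}$.
\end{cor}

The next theorem shows that, as functions of $\Theta_S$, $s$ and $\varepsilon$, both bounds are optimal up to the numerical constant.

\begin{theorem}\label{thm:lower}
Let $s\ge1$, $\theta\ge16$, $0<\varepsilon\le1/100$ and $\cL_0=\ln(s\theta/\varepsilon)$. Consider either of the following situations:
\begin{itemize}
\item[(a)] $\sigma\in\C^s$ is a Rademacher or a Steinhaus sequence, and $1\le m\le\frac1{250}\,\theta\cL_0\sqrt{\min(s,\cL_0)}$;
\item[(b)] $\sigma\in\C^s$ is a fixed vector with entries of modulus one, and $1\le m\le\frac1{250}\,\theta\cL_0\sqrt s$.
\end{itemize}
Then there are an invertible square matrix $A_0$ divided into $M\ge m$ blocks, a distribution $\pi$ and a set $S$ of size $s$, with $\Theta_S\le\theta$, such that the following holds. If $A$ is drawn independently of $\sigma$, then with probability greater than $\varepsilon$ no vector $x$ supported on $S$ with $\sgn(x_S)=\sigma$ is a minimiser of \eqref{BP} for $y=Ax$.
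\end{theorem}

\begin{rem}
For isolated measurements $G$ has rank at most one, so $s=\E\tr(P_SG)\le\Theta_S$. The second bound in \eqref{linear} is then at most $c\,\Theta_S^{3/2}\cL$. In this case \eqref{CKbound} is improved even without any assumption on the signs.
\end{rem}

\begin{rem}
Let $X=I_n$ and $T=S$. The matrix $P_SG$ is then Hermitian, so $\Xi_S\le\max\|G\|_{\infty\to\infty}$. Also $v_i\le\Xi_S\,\E\|Be_i\|_2^2=\Xi_S$. Thus, up to the constant, \eqref{ABBbound} implies \eqref{mbound} in case (a).

Without isotropy no bound linear in $\max\|G\|_{\infty\to\infty}$ can hold, even up to logarithms, and the term $V_T$ cannot be dropped from \eqref{mbound}. Indeed, let $\mathcal F$ be the unitary discrete Fourier matrix, take $A_0=\mathcal F\diag(1,\sqrt n,\dots,\sqrt n)$ and $S=\{1\}$, and draw isolated rows uniformly. Then $\Xi_S=\max\|G\|_{\infty\to\infty}=\sqrt n$. If $x=e_1$ solves \eqref{BP}, the optimality condition gives a vector $w$, supported on the drawn rows, with $(\mathcal F^*w)_1=1$ and $|(\mathcal F^*w)_i|\le n^{-1/2}$ for $i>1$. Hence $\|w\|_2^2<2$ and $1\le\sqrt{m/n}\,\|w\|_2$, which forces $m>n/2$.
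\end{rem}

\section{Proof}\label{sec:proof}

We begin with a deterministic criterion, in the spirit of the inexact duality lemmas of \cite{CP,KG}.

\begin{prop}\label{prop:crit}
Let $x\in\C^n$ and $\sigma=\sgn(x_S)$. Suppose that $W\in\C^{s\times n}$ and $Z\in\C^{s\times s}$ satisfy
\begin{itemize}
\item[(i)] $h_S=\sum_{i\notin S}h_iWe_i+Zh_S$ for all $h\in\ker A$;
\item[(ii)] $\|Z\|_{2\to2}\le\frac1{4\sqrt s}$, and $\|We_i\|_2\le\frac13$ for all $i\notin S$;
\item[(iii)] $|\langle We_i,\sigma\rangle|\le\frac23$ for all $i\notin S$.
\end{itemize}
Then every minimiser of \eqref{BP} with $y=Ax$ satisfies \eqref{stable}.
\end{prop}

\begin{proof}
Let $h=\hat x-x\in\ker A$. By (i) and (ii), $\|h_S\|_2\le\frac13\|h_{S^c}\|_1+\frac14\|h_S\|_2$, that is, $\|h_S\|_2\le\frac49\|h_{S^c}\|_1$. Using (iii) and $\|\sigma\|_2\le\sqrt s$ we get
\[
|\langle h_S,\sigma\rangle|\le\tfrac23\|h_{S^c}\|_1+\tfrac14\|h_S\|_2\le\tfrac79\|h_{S^c}\|_1 .
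\]
By minimality,
\[
\|x\|_1\ge\|x+h\|_1\ge\|x_S\|_1+\re\langle h_S,\sigma\rangle+\|h_{S^c}\|_1-\|x_{S^c}\|_1 .
\]
Therefore $\|h_{S^c}\|_1\le9\|x_{S^c}\|_1$, and $\|h\|_2\le\frac{13}9\|h_{S^c}\|_1\le13\|x_{S^c}\|_1$.
\end{proof}

The matrices $W$ and $Z$ will be assembled from the following operator. Write $\Xi=\Xi_T$, $V=V_T$ and $\Pi=P_T^*P_T$. Fix a step size $\eta>0$ and a batch of $b$ of the drawn blocks, numbered $1,\dots,b$ for convenience. For $u\in\C^n$ define
\begin{equation}\label{iter}
u_0=u,\qquad \xi_j=G_j^*u_{j-1},\qquad u_j=u_{j-1}-\eta\,\Pi G_j\xi_j,\qquad
Ru=\frac1b\sum_{j=1}^b\big(P_Su_{j-1}-\xi_j\big).
\end{equation}
The map $R:\C^n\to\C^s$ is linear. If $u\in\ker A$, then $\xi_j=0$ and $u_j=u$ for all $j$, by \eqref{Gdef}. Consequently
\begin{equation}\label{kernel}
Rh=h_S\qquad\text{for all }h\in\ker A .
\end{equation}
On the other hand, let $u$ be deterministic and let $\E_j$ denote the expectation conditional on $B_1,\dots,B_j$. Then $\E_{j-1}\xi_j=P_Su_{j-1}$, so $bRu$ is a sum of martingale differences. The two lemmas below show that this sum is small.

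\begin{lemma}\label{lem:energy}
Let $\eta\,\Xi^2\le1/2$, and let $w\in\C^n$ be such that $u-w$ is supported on $T$. Then for all $k\le b$
\[
\|u_k-w\|_2^2+\frac\eta2\sum_{j=1}^k\|\xi_j\|_2^2\le\|u-w\|_2^2+\eta\sum_{j=1}^k\|G_j^*w\|_2^2 .
\]
\end{lemma}

\begin{proof}
The vectors $z_j=u_j-w$ are supported on $T$, and $G_j^*z_{j-1}=\xi_j-G_j^*w$. Thus
\begin{align*}
\|z_j\|_2^2-\|z_{j-1}\|_2^2&=-2\eta\|\xi_j\|_2^2+2\eta\re\langle G_j^*w,\xi_j\rangle+\eta^2\|\Pi G_j\xi_j\|_2^2\\
&\le\big(-2\eta+\eta+\eta^2\Xi^2\big)\|\xi_j\|_2^2+\eta\|G_j^*w\|_2^2 .
\end{align*}
The bracket is at most $-\eta/2$. It remains to sum over $j$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $p\ge2$ be an even integer with $p\eta\,\Xi^2\le2/9$, and put $\gamma=\frac8b\sqrt{p/\eta}$. Let $\Omega$ be the event that $\eta\sum_{j=1}^b\|G_j^*e_i\|_2^2\le1$ for all $i\notin T$. Then:
\begin{itemize}
\item[(i)] $\E\|Ru\|_2^p\le\gamma^p\|u\|_2^p$ for every fixed $u$ supported on $T$;
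\item[(ii)] $\E\big[\|Re_i\|_2^p\one_\Omega\big]\le\gamma^p\min(1,\eta bv_i)$ for every $i\in[n]$;
\item[(iii)] if $4\eta bV\le1$, then $\PP(\Omega^c)\le\exp\big(-\frac1{2\eta\Xi^2}\big)\sum_{i\notin T}4\eta bv_i$.
\end{itemize}
\end{lemma}

\begin{proof}
We treat two cases together. In the first, $u$ is a unit vector supported on $T$ and $\Omega'$ is the whole probability space. In the second, $u=e_i$ with $i\notin T$ and $\Omega'=\Omega$. Put $\Sigma=\sum_{j\le b}\|\xi_j\|_2^2$. Lemma \ref{lem:energy} with $w=u-\Pi u$ shows that, in both cases,
\begin{equation}\label{onOmega}
\max_{k\le b}\|\Pi u_k\|_2\le1\quad\text{and}\quad\eta\Sigma\le2\qquad\text{on }\Omega'.
\end{equation}
The same lemma with $w=u$ gives
\begin{equation}\label{meanSigma}
\E\Sigma\le2b\,\E\|G^*u\|_2^2 .
\end{equation}

Let $\tilde\xi_j=\xi_j\one_{\{\|\Pi u_{j-1}\|_2\le1\}}$ and $Y=\sum_{j\le b}(\tilde\xi_j-\E_{j-1}\tilde\xi_j)$. The indicator depends only on $B_1,\dots,B_{j-1}$, so \eqref{onOmega} implies that $Y=-bRu$ on $\Omega'$. Since $u_{j-1}-\Pi u_{j-1}$ equals $0$ or $e_i$, we always have $\|\tilde\xi_j\|_2\le2\Xi$. Set $\lambda=\sqrt{p\eta/8}$, so that $2\lambda\Xi\le1/3$. Proposition \ref{prop:cosh} of the Appendix, applied to the vectors $\lambda\tilde\xi_j$, and the inequality $\|\tilde\xi_j\|_2\le\|\xi_j\|_2$ yield
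\[
\E\big[\cosh(\lambda\|Y\|_2)\,e^{-p\eta\Sigma/2}\big]\le1 .
\]
Subtracting $\E e^{-p\eta\Sigma/2}$ from both sides and using \eqref{meanSigma}, we obtain
\[
\E\big[(\cosh(\lambda\|Y\|_2)-1)\,e^{-p\eta\Sigma/2}\big]\le\E\big[1-e^{-p\eta\Sigma/2}\big]\le p\min\big(1,\eta b\,\E\|G^*u\|_2^2\big).
\]
On $\Omega'$ we have $e^{-p\eta\Sigma/2}\ge e^{-p}$. Also $t^p\le p!\,(\cosh t-1)$ and $p\cdot p!\le p^p$. Therefore
\[
\E\big[\|Ru\|_2^p\one_{\Omega'}\big]\le\Big(\frac{ep}{\lambda b}\Big)^p\min\big(1,\eta b\,\E\|G^*u\|_2^2\big).
\]
As $e\sqrt8<8$, this proves (i) and (ii).

For (iii), fix $i\notin T$ and put
\[
\zeta=\Xi^{-2}\sum_{j\le b}\|G_j^*e_i\|_2^2,\qquad t=\frac1{2\eta\Xi^2},\qquad a=4\eta bv_i\le1 .
\]
The variable $\zeta$ is a sum of independent terms with values in $[0,1]$, and $e^y\le1+2y$ on this interval. Hence $\E e^\zeta\le\exp(2bv_i/\Xi^2)=e^{at}$. By Markov's inequality for $e^\zeta-1$ and by convexity,
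\[
\PP(\zeta>2t)\le\frac{e^{at}-1}{e^{2t}-1}\le\frac{a(e^t-1)}{e^{2t}-1}\le ae^{-t}.
\]
A union bound over $i\notin T$ completes the proof.
\end{proof}

\begin{rem}\label{rem:mean}
For $T=[n]$ and the largest admissible $\eta$, Lemma \ref{lem:moment} gives $(\E\|Ru\|_2^p)^{1/p}\le17p\,\Theta_S\|u\|_2/b$. For $\eta=0$ and $b=m$, the operator $R$ becomes $P_S-P_SXA^*A$, which is the one studied in \cite{CK}. No such estimate holds for it. Indeed, let $t\ge1$, let $A_0$ have the two rows $(1,\,1\pm1/t)$, drawn with equal probabilities, and let $S=\{1\}$. Then $G=(1\mp t)(1,\,1\pm1/t)^*$ and $\Theta_S\le5t$, while $P_SXA^*AP_S^*$ has variance $t^2/m$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Choice of the batches.} Set
\[
\ell=\min(s,L)\le q,\qquad K=1028\,(\Xi+V\sqrt q),\qquad\eta=\frac1{K^2L},
\]
\[
b_1=\lceil256KL\sqrt q\,\rceil,\qquad b_r=\lceil256KL/\sqrt r\,\rceil\quad(2\le r\le\ell).
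\]
Then $\sum_rb_r\le257KL(\sqrt q+2\sqrt\ell)\le771KL\sqrt q$. This is at most $m$ if $c=8\cdot10^5$ in \eqref{mbound}; we have not tried to optimise this value. We can therefore fix disjoint batches of sizes $b_1,\dots,b_\ell$. Let $R_r$ and $\Omega_r$ be the operator \eqref{iter} and the event of Lemma \ref{lem:moment} for the $r$-th batch. Since $4\eta b_r\le\sqrt q/(\Xi+V\sqrt q)$, $\Xi\ge1$ and $q\le s\le N_S$, we have
\begin{equation}\label{effdim}
4\eta b_rV\le1,\qquad\sum_{i=1}^n\min(1,4\eta b_rv_i)\le\sqrt q\,N_S\le N_S^2 .
\end{equation}

\emph{Construction of $W$ and $Z$.} Define
\[
W_1=R_1,\qquad W_{r+1}=W_rP_S^*R_{r+1},\qquad W=\sum_{r=1}^\ell W_r,\qquad Z=W_\ell P_S^* .
\]
Let $h\in\ker A$ and $h'=h-P_S^*h_S$. By \eqref{kernel}, $h_S=R_rh'+R_rP_S^*h_S$ for every $r$. Substituting these identities successively into the last term gives
\[
h_S=\sum_{k\le r}W_kh'+W_rP_S^*h_S,\qquad r=1,\dots,\ell .
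\]
For $r=\ell$ this is condition (i) of Proposition \ref{prop:crit}.

\emph{Estimate of the columns.} Fix $r\le\ell$ and let $p=2\lceil L/r\rceil$. Then $2L/r\le p\le\min(2L,4L/r)$, and in particular $p\eta\,\Xi^2\le2/9$. With this exponent, the constant of Lemma \ref{lem:moment} for the $k$-th batch satisfies $\gamma_k\le16KL/(b_k\sqrt r)$. Thus $\gamma_1\le1/(16\sqrt q)$, and $\gamma_k\le1/16$ for $2\le k\le r$.

In the product $W_re_i=R_1P_S^*R_2\cdots P_S^*R_re_i$, each $R_k$ with $k<r$ acts on a vector which is supported on $S\subset T$ and depends only on later batches. We integrate over the batches $1,\dots,r-1$ in this order using Lemma \ref{lem:moment}(i), and then over the $r$-th batch using Lemma \ref{lem:moment}(ii). Together with \eqref{effdim}, this gives
\[
\E\Big[\one_{\Omega_r}\sum_{i=1}^n\|W_re_i\|_2^p\Big]\le N_S^2\Big(\frac{16^{-r}}{\sqrt q}\Big)^p .
\]
Lemma \ref{lem:moment}(iii) and \eqref{effdim} also give $\PP(\Omega_r^c)\le N_S^216^{-L}$. Since $4^{-rp}\le16^{-L}$ and $p\le2L$, Markov's inequality shows that
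\begin{equation}\label{columns}
\Big(\sum_{i=1}^n\|W_re_i\|_2^{2L}\Big)^{1/(2L)}\le\Big(\sum_{i=1}^n\|W_re_i\|_2^{p}\Big)^{1/p}\le\frac{4^{-r}}{\sqrt q}
\end{equation}
outside an event of probability at most $2N_S^216^{-L}$. As $N_S\le\varepsilon e^L/8$ and $e^2<8$, the probability that \eqref{columns} fails for some $r\le\ell$ is at most
\[
2LN_S^216^{-L}\le L2^{-L}\varepsilon^2/32\le\varepsilon/2 .
\]

From now on assume that \eqref{columns} holds for all $r\le\ell$. By the triangle inequality,
\begin{equation}\label{Wbound}
\Big(\sum_{i=1}^n\|We_i\|_2^{2L}\Big)^{1/(2L)}\le\frac1{3\sqrt q}.
\end{equation}
The $s$ columns of $Z$ have norm at most $4^{-\ell}$. Whether $\ell=s$ or $\ell=L$, we have $4^\ell\ge4s$, so $\|Z\|_{2\to2}\le1/(4\sqrt s)$. This establishes condition (ii) of Proposition \ref{prop:crit}.

\emph{The signs.} If $q=s$, then \eqref{Wbound} and the Cauchy--Schwarz inequality give condition (iii) for every $x$. This proves (b), and also (a) when $s\le L$. In the remaining case $q=L$. Conditionally on $A$, Proposition \ref{prop:kh} and \eqref{Wbound} give, for $\sigma=\sgn(x_S)$,
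\[
\E_\sigma\sum_{i=1}^n|\langle We_i,\sigma\rangle|^{2L}\le L^L(3\sqrt L)^{-2L}=3^{-2L}.
\]
By Markov's inequality, condition (iii) fails with conditional probability at most $2^{-2L}\le\varepsilon/2$. Proposition \ref{prop:crit} now yields (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first construct a system whose matrix $A_0$ may have more rows than columns, and we make it square at the end.

\emph{The system.} Note that $\theta/\varepsilon\ge1600$, so $\cL_0>7$. In case (a) put $q=\min(s,\lfloor\cL_0/6\rfloor)\ge\min(s,\cL_0)/12$, and in case (b) put $q=s$. Let
\[
Q=\lfloor s/q\rfloor\ge\frac s{2q},\qquad J=\lfloor\theta\sqrt q/5\rfloor\ge\max\Big(2,\frac{\theta\sqrt q}{10}\Big).
\]
In both cases
\begin{equation}\label{lowpar}
\frac mJ\le\frac{\cL_0}6,\qquad\frac{QJ}{2\varepsilon}\ge\frac{\theta\sqrt s}{40\,\varepsilon}\ge e^{\cL_0/2}.
\end{equation}
Choose disjoint subsets $S_1,\dots,S_Q$ of $S=[s]$, each of size $q$, and add $QJ$ further coordinates indexed by the pairs $(g,j)\in[Q]\times[J]$. Given patterns $\omega_{g,j}\in\{\pm1,\pm\mathrm i\}^{S_g}$, let $f_{g,j}\in\C^s$ be equal to $\frac2q\omega_{g,j}$ on $S_g$ and to zero elsewhere. Let $F$ be the matrix with columns $f_{g,j}$, and let
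\[
U=\begin{pmatrix}I_s&F\\0&I_{QJ}\end{pmatrix}.
\]
To generate $B$, draw independent uniform indices $j_1,\dots,j_Q\in[J]$ and toss a fair coin. On heads, $B=\sqrt2\,(I_s\ \ F)$. On tails, $B$ consists of the rows $(1,j_1),\dots,(Q,j_Q)$ of $U$, multiplied by $\sqrt{2J}$. The blocks $\cB_k$ are the values of $B$ multiplied by the square roots of their probabilities.

We have $B^*B=U^*DU$, where $D$ is diagonal and $\E D=I$. Hence $A_0^*A_0=U^*U$ and $G=U^*D(U^*)^{-1}P_S^*$. Explicitly,
\[
G=2\begin{pmatrix}I_s\\F^*\end{pmatrix}\ \text{ on heads},\qquad G=-2J\sum_{g=1}^Qe_{g,j_g}f_{g,j_g}^*\ \text{ on tails}.
\]
The largest absolute row and column sums are $4$ and $2+4J/q$ on heads, and $4J$ and $4J/q$ on tails. Thus
\[
\Theta_S^2=\max\big(8+16J/q,\ 16J^2/q\big)<\theta^2
\]
for any choice of the patterns.

\emph{Failure of basis pursuit.} Let $\hat\sigma$ be obtained by rounding each entry of $\sigma$ to a nearest point of $\{\pm1,\pm\mathrm i\}$. Call a pair $(g,j)$ \emph{bad} if $\omega_{g,j}=\hat\sigma_{S_g}$ and $j_g\ne j$ in each of the $m$ draws. For a bad pair, the vector $h=U^{-1}e_{g,j}=e_{g,j}-P_S^*f_{g,j}$ belongs to $\ker A$, and $\re\langle f_{g,j},\sigma\rangle\ge\sqrt2$. If $x$ is supported on $S$ with signs $\sigma$, then as $t\downarrow0$
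\[
\|x+th\|_1=\|x\|_1+t\big(1-\re\langle f_{g,j},\sigma\rangle\big)+o(t),
\]
so $x$ is not a minimiser.

In case (b) take $\omega_{g,j}=\hat\sigma_{S_g}$ for all pairs. In case (a) take the patterns uniformly distributed, independently of each other and of everything else. Conditionally on $\sigma$, all pairs are bad with the same probability $\rho$, equal to $(1-1/J)^m$ in case (b) and to $4^{-q}(1-1/J)^m$ in case (a). Since $(1-1/J)^J\ge1/4$, \eqref{lowpar} gives $\rho\ge4^{-\cL_0/3}>e^{-\cL_0/2}$. So the number $\nu$ of bad pairs has mean $QJ\rho>2\varepsilon$.

Two distinct pairs are both bad with conditional probability at most $\rho^2$. This follows from independence if their groups $g$ differ, and from $1-2/J\le(1-1/J)^2$ otherwise. Hence $\E\nu^2\le\E\nu+(\E\nu)^2$ and
\[
\PP(\nu>0)\ge\frac{(\E\nu)^2}{\E\nu^2}\ge\frac{\E\nu}{1+\E\nu}>\varepsilon .
\]
In case (a), by averaging, some deterministic choice of the patterns also gives $\PP(\nu>0)>\varepsilon$.

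\emph{Making $A_0$ square.} Replace each $\cB_k$ by $m$ copies of $\cB_k/\sqrt m$, each drawn with probability $\pi_k/m$. The law of $B$ is unchanged, and now $M\ge m$. Let the columns of $C$ form an orthonormal basis of the orthogonal complement of the range of $A_0$. Replace $A_0$ by the invertible square matrix $(A_0\ \ \delta C)$, $\delta>0$, with the same division of the rows into blocks. Then $X$ becomes $\diag(X,\delta^{-2}I)$, so $G$ keeps its rows and acquires new ones of size $O(\delta)$. For small $\delta$ we still have $\Theta_S<\theta$. The vectors $h$ above, extended by zeros, remain in $\ker A$, which completes the proof.
\end{proof}

\section{Optimal sampling strategies}\label{sec:samp}

We now choose the distribution $\pi$, first for general blocks and then for isolated measurements. Put
\[
C_{S,k}=\|\cB_k^*\cB_kXP_S^*\|_{2\to2},\qquad k=1,\dots,M .
\]

\begin{prop}\label{prop:block}
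The quantity $\Xi_{[n]}$ is minimised by $\pi_k=C_{S,k}/\sum_lC_{S,l}$, and its minimum is $\sum_kC_{S,k}$. For this distribution, Corollary \ref{cor} holds with $\sum_kC_{S,k}$ in place of $\Theta_S$.
\end{prop}

\begin{proof}
For every $\pi$ we have $C_{S,k}\le\pi_k\Xi_{[n]}$, and summation gives $\sum_kC_{S,k}\le\Xi_{[n]}$. Equality holds when $\pi_k$ is proportional to $C_{S,k}$.
\end{proof}

When the measurement vectors are spread over many coordinates, the choice $T=S$ can be much better. For isolated measurements $\cB_k=a_k^*$, put
\[
c_{S,k}=\|a_k\|_\infty\|P_SXa_k\|_2,\qquad\rho_S=\Big(\sum_kc_{S,k}\Big)^2 .
\]

\begin{prop}\label{prop:isol}
For isolated measurements drawn with $\pi_k=c_{S,k}/\sum_lc_{S,l}$, conclusion (a) of Theorem \ref{thm:main} holds when
\begin{equation}\label{isol}
m\ge c\,\rho_S\ln^2(8n/\varepsilon).
\end{equation}
Moreover, $s\le\rho_S\le\tr(P_SXP_S^*)\sum_k\|a_k\|_\infty^2$.
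\end{prop}

\begin{proof}
When the $k$-th row is drawn, $\|G^*e_i\|_2\le c_{S,k}/\pi_k=\sqrt{\rho_S}$ for all $i$. Hence $V_S\le\rho_S$ and $\|P_SG\|_{2\to2}\le\sqrt{s\rho_S}$. As $P_SG$ has rank at most one, $s=\E\tr(P_SG)\le\sqrt{s\rho_S}$. Thus $s\le\rho_S$ and $\Xi_S\le\rho_S$, and Theorem \ref{thm:main} applies with $T=S$. The upper bound on $\rho_S$ follows from the Cauchy--Schwarz inequality and the identity $\sum_k\|P_SXa_k\|_2^2=\tr(P_SXP_S^*)$.
\end{proof}

\begin{rem}
The usual variable density bound for isometries is proportional to $s\sum_k\|a_k\|_\infty^2$. By Proposition \ref{prop:isol}, up to logarithms, anisotropy costs no more than replacing $s$ by $\tr(P_SXP_S^*)$.

Consider in particular a Fourier matrix with arbitrary, non-Cartesian frequencies and full column rank. Its entries have constant modulus, so $C_{S,k}=\sqrt n\,c_{S,k}$. By \eqref{compare} and Proposition \ref{prop:block}, $\Theta_S^2\ge n\rho_S$ for every distribution $\pi$. Hence \eqref{CKbound} asks for at least of order $ns$ measurements, whereas \eqref{isol} is smaller by a factor of order at least $n$. For ensembles that are both well conditioned and incoherent, the bound of \cite{KG} remains better than \eqref{isol} by a logarithm, and it does not require random signs.
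\end{rem}

\section{Conclusion}

The number of anisotropic blocks needed by basis pursuit is linear, up to logarithms, in the coherence $\Theta_S$, and it can be bounded without reference to the dimension or the conditioning of $A_0$. Corollary \ref{cor} and Theorem \ref{thm:lower} give its exact worst-case order for random and for arbitrary signs. The recovery is also stable when the signal is only approximately supported on $S$. We have not considered noisy data, and it remains to evaluate $\Xi_T$ and $V_T$ for wavelet bases and specific radial or spiral trajectories.

\section*{Appendix}

The first inequality is a version of the supermartingale bound of Martinez-Taboada and Ramdas \cite{MR}, which builds on Pinelis \cite{P}. We need it with varying conditional means, so we include a proof.

\begin{prop}[Empirical Bernstein inequality]\label{prop:cosh}
Let $\xi_1,\dots,\xi_b$ be an adapted sequence of random vectors in $\C^s$ with $\|\xi_j\|_2\le1/3$. Then
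\[
\E\Big[\cosh\Big(\Big\|\sum_{j=1}^b(\xi_j-\E_{j-1}\xi_j)\Big\|_2\Big)\exp\Big(-4\sum_{j=1}^b\|\xi_j\|_2^2\Big)\Big]\le1 .
\]
\end{prop}

\begin{proof}
Identify $\C^s$ with $\mathbb R^{2s}$. By successive conditioning it suffices to show that
\begin{equation}\label{onestep}
\E\big[\cosh(\|z+\xi-\mu\|_2)\,e^{-4\|\xi\|_2^2}\big]\le\cosh\|z\|_2
\end{equation}
whenever $z$ is fixed, $\|\xi\|_2\le1/3$ and $\mu=\E\xi$. The function $\varphi(z)=\ln\cosh\|z\|_2$ is smooth, and its gradient $g$ at $z$ has norm at most $1$. The eigenvalues of its Hessian at a point of norm $r$ are $\cosh^{-2}r$ and $\tanh(r)/r$, both at most $1$. Hence
\[
\varphi(z+\xi-\mu)\le\varphi(z)+\langle g,\xi-\mu\rangle+\|\xi\|_2^2+\|\mu\|_2^2 .
\]
Put $y=\langle g,\xi\rangle-\|\xi\|_2^2$. Then $|y|\le\frac43\|\xi\|_2<\frac12$, so
\[
\langle g,\xi\rangle-3\|\xi\|_2^2\le y-y^2\le\ln(1+y).
\]
The left-hand side of \eqref{onestep} is therefore at most $\cosh(\|z\|_2)\exp(\|\mu\|_2^2-\langle g,\mu\rangle)\,(1+\E y)$. Finally $1+\E y\le e^{\E y}\le\exp(\langle g,\mu\rangle-\|\mu\|_2^2)$.
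\end{proof}

\begin{prop}[Khintchine inequality, Chapter 8 of \cite{FR}]\label{prop:kh}
Let $a\in\C^s$, let $\sigma$ be a Rademacher or a Steinhaus sequence, and let $L$ be a positive integer. Then
\[
\E|\langle a,\sigma\rangle|^{2L}\le\frac{(2L)!}{2^LL!}\,\|a\|_2^{2L}\le L^L\|a\|_2^{2L}.
\]
\end{prop}

\end{document}
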